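# The Cost of Offline Local Improvement in T-step Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langford and Zadrozny reduce local policy improvement to classification. They run the reduction offline by rejection sampling, which spends about $2^T$ logged traces on each simulated one. We determine how far this cost can be lowered, for two actions, returns in $[0,1]$, uniformly random logs, classifiers of bounded VC dimension, and Markov policies.

For deterministic policies, $2^{T-o(T)}$ traces are necessary at constant accuracy. For randomized policies, the cost depends on the norm in which the $T$ possible single-step improvements must be at most $\epsilon$. For the $\ell_p$ norm and fixed small $\epsilon$, it is polynomial in $T$ if and only if $p\ge2$, and it is $O(\log T)$ for $p=\infty$. If the policy may not be more than $\epsilon$ worse than the logging policy, we also find the leading constant of the exponent as $\epsilon\to0$, whenever that exponent dominates the logarithmic terms. For $p=\infty$ and $1/\epsilon\le T\le e^{1/\epsilon}$, the cost is $\exp((\kappa+o(1))/\epsilon)$ with $\kappa\approx0.229$.

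## 1 Introduction

How large must a log of random behavior be before it yields a policy that no single classifier can improve? There are three reasons to ask.

1. This is the goal of RLTrace, the second reduction of Langford and Zadrozny [1]. RLTrace holds one classifier per timestep and replaces them one at a time until no replacement helps. Its main attraction is that it can run offline.
2. Offline, its cost is exponential in $T$. For a comparable price one can find a globally best sequence of classifiers [2], so it is unclear whether settling for a local optimum saves any data.
3. The usual lower bound does not apply. If a reward is hidden behind one sequence of $T$ actions, the logging policy is already nearly locally optimal. A hard example must force every local optimum into a region that the log does not reach.

The answer has two parts. The $2^T$ cost is essentially optimal for the deterministic policies that RLTrace outputs (Theorem 4). For randomized policies, the cost is governed by one quantity $\Psi$. It is the largest relative entropy from the logging policy that conservative updates can accumulate before the available reward runs out. A reduction to classification uses about $e^{\Psi}$ traces (Theorem 1). Every learner needs $e^{\Omega(\Psi)}$ traces (Theorem 2). A learner that may not fall more than $\epsilon$ below the logging policy needs $e^{(1-o(1))\Psi}$ traces, as $\epsilon\to0$ and $\Psi\to\infty$ (Theorem 3).

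| Norm | $\Psi$ for large $T$ | Traces, at fixed $\epsilon<1/32$ and fixed VC dimension |
|---|---|---|
| $\ell_1$ | $Tf(1/\epsilon)$ | $\exp(\Theta(T))$ |
| $\ell_p$, $1<p<2$ | $\sim T^{2/p-1}/(2\epsilon^2)$ | $\exp(\Theta(T^{2/p-1}))$ |
| $\ell_2$ | $\sim 1/(2\epsilon^2)$ | at most polynomial in $T$ |
| $\ell_p$, $2<p<\infty$ | $\kappa_p\,\epsilon^{-p/(p-1)}-O(1)$ | at most polynomial in $T$ |
| $\ell_\infty$ | $\kappa/\epsilon-O(1)$ | $O(\log T)$ |

**Table 1.** The cost of finding a locally optimal randomized Markov policy from uniform logs with two actions. The function $f$ and the constants are defined in Section 2.2.

The last row is the stopping rule of RLTrace. The first row is the finite-horizon form of the stopping rule of conservative policy iteration [3].

### 1.1 Past Work

Exponential lower bounds for offline reinforcement learning are known for policy evaluation and for global optimization [4, 5]. They do not address local optimality. Offline methods that reach stationary points have been analyzed under assumptions on distribution shift and function approximation [6, 7]. A local optimum is also an equilibrium of a common-payoff game with one player per timestep, and offline equilibria have been studied under coverage conditions [8, 9]. We assume only that the logged actions are random. We know of no earlier bound for this problem that is subexponential in $T$ on arbitrary MDPs, or that identifies its exponent.

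Several ingredients are borrowed.

- The policy update is that of Kakade and Langford [3], also used in [1]. That a bounded objective has an approximately stationary point near any starting point is the idea of Ekeland's principle [10].
- Metelli et al. [11] optimize policies offline while controlling divergence from the logging policy. Truncated importance weights are studied in [12]. Chatterjee and Diaconis [13] identify exponentiated relative entropy as the cost of importance sampling.
- Hiding a latent state behind random labels is a standard device in lower bounds, for example in [14].

## 2 Common Elements of the Bounds

### 2.1 Definitions

An MDP has horizon $T$, actions $\{0,1\}$, and an arbitrary state space. Each trace has a return $Y\in[0,1]$. This includes the averaged rewards of [1]. A *policy* is a sequence of rules $\pi_t(a|s)$, and $\eta(\pi)$ is its expected return. The logging policy $\mu$ chooses actions uniformly. An *offline learner* receives independent traces of $\mu$ and outputs a policy.

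Let $H$ be a set of classifiers from states to actions, of VC dimension at most $d$, where $d\ge1$. We take $H$ countable to avoid questions of measurability. Write $\pi[t\leftarrow c]$ for $\pi$ with its $t$-th rule replaced by $c$. The *gain* at step $t$ is

$$g_t(\pi)=\max\Big\{0,\ \sup_{c\in H}\eta(\pi[t\leftarrow c])-\eta(\pi)\Big\}.$$

Fix a norm $\|\cdot\|$ on $\mathbb R^T$ that is invariant under sign changes and gives each coordinate vector length 1. Let $\|\cdot\|_*$ be its dual, and let $M=\|(1,\dots,1)\|\le T$. Both norms are monotone on nonnegative vectors. Also $|v_t|\le\|v\|$ and $\|v\|_1\le M\|v\|_*$.

A policy is an *$\epsilon$-local optimum* if $\|g(\pi)\|\le\epsilon$. It is *safe* if $\eta(\pi)\ge\eta(\mu)-\epsilon$.

Let $N$ be the least number of traces with which a learner that knows $H$ can output an $\epsilon$-local optimum with probability at least $3/4$, for every such $H$ and every MDP. Let $N^+\ge N$ be the corresponding number for a safe $\epsilon$-local optimum. All our lower bounds use finite MDPs, with $H$ consisting of the two constant classifiers. They do not require the output to be built from $H$.

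### 2.2 From overwriting to relative entropy

The upper and lower bounds use the same Markov process on $\{0,1\}^T$. Given rates $u\in[0,\infty)^T$, overwrite each bit $t$ with 1 at an independent exponential time of rate $u_t$. Let $P_sh(x)$ be the expectation of $h$ at time $s$, starting from $x$. Let $\pi P_s$ be the law at time $s$, starting from the law $\pi$. Then

$$\frac{d}{ds}P_sh=LP_sh=P_sLh,\qquad Lh(x)=\sum_tu_t\big(h(x^{t\to1})-h(x)\big).$$

A fair bit overwritten at rate $u$ for unit time equals 1 with probability $(1+z)/2$, where $z=1-e^{-u}$. Its relative entropy from a fair bit is

$$f(u)=\frac{(1+z)\ln(1+z)+(1-z)\ln(1-z)}2=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}.\tag{1}$$

Thus $f$ increases from $0$ to $\ln2$, and $f(u)\le z^2$. Our exponent is

$$\boxed{\ \Psi=\max\Big\{\sum_{t=1}^Tf(u_t):\ u\ge0,\ \|u\|_*\le1/\epsilon\Big\}.\ }$$

We write $u^*$ for a maximizer.

**Lemma 1.** *The functions $f'(u)/u$ and $f(u)/u^2$ are nonincreasing, and the latter tends to $1/2$ at zero. Hence $f(u)\le u^2/2$, and $f(cu)\ge c^2f(u)$ for $c\in[0,1]$.*

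*Proof.* We have $f'(u)=\frac12e^{-u}\lambda(u)$, where $\lambda(u)=\ln(2e^u-1)$. The function $\lambda$ is concave, with $\lambda(0)=0$ and $\lambda'(0)=2$. So $f'(u)/u$ decreases from 1. Now use $f(u)/u^2=\int_0^1 y\,\frac{f'(yu)}{yu}\,dy$. ∎

We will also use $u\le\lambda(u)\le2u$.

To obtain the middle column of Table 1, let $r=p/(p-1)$ be the dual exponent.

- For $p=1$, monotonicity gives $\Psi=Tf(1/\epsilon)$.
- For $1<p\le2$, Lemma 1 shows that $v\mapsto f(v^{1/r})$ is concave. Hence $\Psi=Tf(T^{-1/r}/\epsilon)$.
- For $p>2$, let $\kappa_p=\max_{u>0}f(u)/u^r$, attained at $\bar u$. Then $\Psi\le\kappa_p\epsilon^{-r}$. If $T\ge(\epsilon\bar u)^{-r}$, setting $\lfloor(\epsilon\bar u)^{-r}\rfloor$ coordinates to $\bar u$ comes within $\ln2$ of this bound.

Numerically, $\kappa=\kappa_\infty\approx0.229$, attained at $\bar u\approx1.5$.

## 3 RL with a Log and a Classifier (RLLog)

The reduction starts at $\mu$ and slowly overwrites it with classifiers. Each update earns reward in proportion to the distance moved in the dual norm. The total distance is therefore about $1/\epsilon$ at most, which keeps the policy within reach of importance sampling.

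The classifier learner $C$ returns a member of $H$ that minimizes importance-weighted error on a sample. Given $\epsilon,\delta\in(0,1)$ and $\gamma\in(0,1/6]$, set

$$\xi=\frac{\gamma\epsilon}M,\qquad \alpha=\frac{\gamma\epsilon}{M^2},\qquad B=\frac1{(1-3\gamma)\epsilon},\qquad J=\lfloor B/\alpha\rfloor+1,$$

$$K=\frac{\Psi}{(1-3\gamma)^2},\qquad \ell=\ln\frac2\xi,\qquad \Lambda=\exp\big((\sqrt K+\sqrt\ell)^2\big).$$

Let $n=\lceil C_0\Lambda\xi^{-2}(d+\ln(4TJ/\delta))\rceil$, where $C_0$ is a large absolute constant.

**Algorithm RLLog** (Log, Classifier learner $C$)

Set $\pi=\mu$. Repeat at most $J$ times:

1. Take $n$ unused traces. For each trace and each $t$, form the example $(s_t,a_t,w_t)$, where
$$w_t=2Y\min(W_t,\Lambda),\qquad W_t=\prod_{i\ne t}2\pi_i(a_i|s_i).$$
2. Let $c_t$ be the output of $C$ on the examples for step $t$. It maximizes $\hat A_t(c)$, the sample mean of $w_t\,[I(c(s_t)=a_t)-\pi_t(a_t|s_t)]$. Put $\hat g_t=\max(0,\hat A_t(c_t))$.
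3. If $\|\hat g\|\le(1-\gamma)\epsilon$, stop.
4. Choose $v\ge0$, vanishing wherever $\hat g$ does, with $\|v\|_*\le1$ and $\langle v,\hat g\rangle=\|\hat g\|$. For every $t$, set
$$\pi_t\leftarrow e^{-\alpha v_t}\pi_t+(1-e^{-\alpha v_t})c_t.$$

Output: the randomized policy $\pi$.

### 3.1 Analysis

**Theorem 1.** (Upper Bound) *With probability at least $1-\delta$, RLLog outputs an $\epsilon$-local optimum with $\eta(\pi)\ge\eta(\mu)$. It makes $O(TM^2/(\gamma\epsilon^2))$ calls to $C$, and the number of traces it uses is*

$$O\!\left(\frac{M^4}{\gamma^3\epsilon^4}\,\Lambda\,\Big(d+\ln\frac{T}{\gamma\epsilon\delta}\Big)\right).$$

For the $\ell_\infty$ norm we have $M=1$ and $\Psi\le\kappa/\epsilon$. The horizon then enters the bound on traces only through $\ln T$.

*Proof.* Let $A_t(c)=\eta(\pi[t\leftarrow c])-\eta(\pi)$. Call a round *accurate* if $|\hat A_t(c)-A_t(c)|\le\xi$ for all $t$ and $c$. If an accurate round stops, then $\|g(\pi)\|\le(1-\gamma)\epsilon+M\xi=\epsilon$.

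*Accurate updates make progress.* If an accurate round does not stop, then

$$\sum_tv_tA_t(c_t)\ge\|\hat g\|-\xi\|v\|_1\ge(1-2\gamma)\epsilon.$$

For $x\in\{0,1\}^T$, let $h(x)$ be the value of the policy that uses $c_t$ where $x_t=1$ and $\pi_t$ elsewhere. Run the process of Section 2.2 with rates $v$. The updated policy has value $P_\alpha h(0)$, and $Lh(0)=\sum_tv_tA_t(c_t)$. Moreover $|L^2h|\le2\|v\|_1^2\le2M^2$. By Taylor's theorem, the value rises by at least

$$\alpha(1-2\gamma)\epsilon-\alpha^2M^2=\alpha/B.$$

Values lie in $[0,1]$, so a run of accurate rounds contains at most $B/\alpha$ updates. Let $u$ be the sum of the vectors $\alpha v$ used so far. During such a run, $\|u\|_*\le B$, and Lemma 1 gives $\sum_tf(u_t)\le K$.

It remains to show that a round that starts with $\sum_tf(u_t)\le K$ is accurate with conditional probability at least $1-\delta/J$.

*Truncation causes little bias.* The rule $\pi_i$ retains weight $e^{-u_i}$ on $\mu$. At any state, its action probabilities are therefore $(1\pm z)/2$ for some $0\le z\le1-e^{-u_i}$. For $\beta\in(0,1]$ and $k\ge1$,

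$$0\le\binom{1+\beta}{2k}=\frac{\beta(1+\beta)\prod_{j=1}^{2k-2}(j-\beta)}{(2k)!}\le\frac{\beta(1+\beta)}{2k(2k-1)}.$$

Comparing the binomial series with (1) gives

$$E_{a\sim\pi_i(\cdot|s)}\big[(2\pi_i(a|s))^\beta\big]=\frac{(1+z)^{1+\beta}+(1-z)^{1+\beta}}2\le e^{\beta(1+\beta)f(u_i)}.$$

Let $\pi'$ be either $\pi$ or $\pi[t\leftarrow c]$. Conditioning step by step yields $E_{\pi'}W_t^\beta\le e^{\beta(1+\beta)K}$. Take $\beta=\sqrt\ell/(\sqrt K+\sqrt\ell)$. Since $\beta K\le\sqrt{K\ell}$, we have $\beta(\ln\Lambda-(1+\beta)K)\ge\ell$. Markov's inequality gives

$$\Pr_{\pi'}(W_t>\Lambda)\le e^{-\ell}=\xi/2.$$

By a change of measure, the two terms of $\hat A_t(c)$ have expectations $E_{\pi'}[Y\min(1,\Lambda/W_t)]$ for the two choices of $\pi'$. Each lies in $[\eta(\pi')-\xi/2,\ \eta(\pi')]$. The bias of $\hat A_t(c)$ is therefore at most $\xi/2$.

*Sampling causes little error.* We use the following standard bound. Suppose the examples are i.i.d., $0\le w\le b$, and $Ew^2\le\sigma^2$. With probability at least $1-\delta'$, the sample means of $w\,I(c(s)=a)$, for all $c\in H$, are within

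$$O\Big(\sigma\sqrt{(d+\ln(2/\delta'))/n}+b\ln(2/\delta')/n\Big)$$

of their expectations. This is the entropy bound for VC classes [15, Theorems 2.6.7 and 2.14.1] combined with Bousquet's inequality [16]. Bernstein's inequality gives the same bound for the single function $w\,\pi_t(a|s)$.

Here $w_t\le2\Lambda$. Since $E_\mu W_t=1$, we also have $E_\mu w_t^2\le4\Lambda$. With $\delta'=\delta/(2TJ)$, our choice of $n$ makes both sampling errors at most $\xi/4$, for all $t$, with probability at least $1-\delta/J$. The round is then accurate.

Finally, the algorithm makes at most $TJ$ calls and uses at most $Jn$ traces, where $J=O(M^2/(\gamma\epsilon^2))$. ∎

## 4 RL with a Log and Any Learner

The next two theorems apply to all offline learners, whether or not they use classification or importance sampling.

**Theorem 2.** (General Lower Bound) *If $\epsilon<1/32$, then $N\ge\frac17e^{\Psi/2048}$.*

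**Theorem 3.** (Sharp Lower Bound) *For every $\gamma\in(0,1/20]$ there is a number $\Psi_0$, depending only on $\gamma$, such that $\epsilon<\gamma^2/4$ and $\Psi\ge\Psi_0$ imply*

$$N^+\ge\tfrac1{12}\,e^{(1-18\gamma)\Psi}.$$

In both examples, the return slopes toward a set $V$ that the log rarely visits. The slope is steep enough that every local optimum under consideration must visit $V$. Inside $V$, and nowhere else, the return depends on whether the last action equals a secret bit.

### 4.1 From MDPs to functions of the action string

For $G:\{0,1\}^T\to[0,1]$ and a product distribution $\pi$, write $G(\pi)=E_\pi G$. Regard $\pi$ as a policy that ignores the state, and define its gains using the two constant classifiers. The uniform distribution is again denoted by $\mu$.

**Lemma 2.** *Let $\zeta>0$, and call a product distribution $\pi$ acceptable for $G$ if $\|g(\pi)\|\le\epsilon+\zeta$. Suppose that $G_0$ and $G_1$ agree outside $V$, and that no $\pi$ is acceptable for both. Then $N\ge1/(3\mu(V))$. The same holds for $N^+$ when acceptability also requires $G(\pi)\ge G(\mu)-\epsilon-\zeta$.*

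*Proof.* Take a successful offline learner that uses $m$ traces. We convert it into a procedure that sees $m$ pairs $(x,G(x))$, with $x$ uniform, and outputs an acceptable product distribution with probability at least $2/3$.

Let $R$ be a large multiple of $2^T$. For each $t$, independently draw $\phi_t:[R]\to\{0,1\}^{t-1}$ uniformly among maps whose fibers have equal size. Define an MDP with states $(t,i)$, starting uniformly in layer 1. For $t<T$, action $a$ at $(t,i)$ leads to a uniform state in the fiber of $\phi_{t+1}$ over the string $\phi_t(i)a$. Action $a$ at $(T,i)$ ends the trace with return $G(\phi_T(i)a)$.

The procedure draws $\phi$ itself, uses it to turn its pairs into traces of this MDP, and runs the learner to obtain a policy $\tilde\pi$. It outputs the product distribution with marginals

$$\pi(x_t=1)=\frac1R\sum_i\tilde\pi_t(1|(t,i)).$$

Condition on the traces and the learner's coins. This fixes $\tilde\pi$ and at most $m$ values of each $\phi_t$. All consistent choices of $\phi$ give the traces the same likelihood, so $\phi$ remains uniform among them. Apart from at most $m$ states, each fiber is thus a uniform subset of the unseen states, of size at least $R2^{-T}-m$.

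By Chebyshev's inequality, with probability $1-o(1)$ as $R\to\infty$, the average of $\tilde\pi_t(1|\cdot)$ over every fiber is $\pi(x_t=1)+o(1)$. This holds uniformly in $\tilde\pi$ and $G$. That average is the probability that $\tilde\pi$ takes action 1 given the previous actions. So the values of $\tilde\pi$ and $\pi$ differ by $o(1)$, as do the values of their single-step replacements. For large $R$, the procedure succeeds with probability at least $2/3$.

Run the procedure on $G_0$ and $G_1$ with the same strings and coins. With probability at least $1-m\mu(V)$, no string lies in $V$. The outputs then coincide, and at least one run fails. Hence $1-m\mu(V)\le2/3$. ∎

We now build the slope. Fix rates $u$ with $u_T=0$. For every $G$ and every product distribution $\pi$,

$$E_\pi LG=\sum_tu_t\big(G(\pi[t\leftarrow1])-G(\pi)\big)\le\|u\|_*\,\|g(\pi)\|.\tag{2}$$

Thus a large value of $E_\pi LG$ rules out local optimality. Call a set *increasing* if it is closed under changing zeros to ones. For an increasing set $U$ that does not depend on $x_T$, define

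$$F=\int_0^1P_s1_U\,ds.$$

This is the expected fraction of one unit of time that the process spends in $U$. It takes values in $[0,1]$, does not depend on $x_T$, and satisfies Dynkin's identity

$$LF=P_11_U-1_U\ge0.\tag{3}$$

Also, $Lh\ge0$ for every $h$ that is nondecreasing in $x_1,\dots,x_{T-1}$.

### 4.2 Proof of Theorem 2

Let $u_t=u_t^*/16$ for $t<T$, let $u_T=0$, and let $\nu=\mu P_1$. Put

$$U=\{x:\nu(x)\ge\mu(x)\},\qquad D=\{x:P_11_U(x)<1/2\},\qquad V=U\cup D.$$

Both $U$ and the complement of $D$ are increasing. The sets $U$ and $D$ are disjoint, and neither depends on $x_T$. For $\sigma\in\{0,1\}$, define

$$G_\sigma=\tfrac12F+\tfrac14\,1_U\,I(x_T=\sigma)+\tfrac14\big(1-1_D\,I(x_T\ne\sigma)\big).$$

These functions take values in $[0,1]$ and agree outside $V$.

*Local optima reveal $\sigma$.* The last two terms are nondecreasing in $x_1,\dots,x_{T-1}$. By (3), $LG_\sigma\ge\frac14 1_{V^c}$. Suppose $\|g(\pi)\|\le2\epsilon$. Then (2) gives $\pi(V^c)/4\le1/8$, so $\pi(V)\ge1/2$. Replacing the last action by $\sigma$ gains

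$$\tfrac14\,\pi(V)\,\pi(x_T\ne\sigma).$$

This is at most $2\epsilon$, so $\pi(x_T\ne\sigma)\le16\epsilon<1/2$. With $\zeta=\epsilon$, no $\pi$ is acceptable for both values of $\sigma$.

*The log rarely visits $V$.* Markov's inequality gives $\mu(D)\le2E_\mu[1-P_11_U]=2\nu(U^c)$. With $z_t=1-e^{-u_t}$,

$$\mu(U)+\nu(U^c)=\sum_x\min(\mu(x),\nu(x))\le\sum_x\sqrt{\mu(x)\nu(x)}=\prod_t\frac{\sqrt{1+z_t}+\sqrt{1-z_t}}2.$$

Each factor is at most $1-z_t^2/8\le e^{-f(u_t)/8}$. By Lemma 1, $\sum_tf(u_t)\ge(\Psi-\ln2)/256$. Therefore $\mu(V)\le2e^{-(\Psi-\ln2)/2048}$, and Lemma 2 completes the proof. ∎

### 4.3 Proof of Theorem 3

To obtain the exact exponent, we move $U$ as far from $\mu$ as possible and spend almost all the reward on the slope. Below, "large" means larger than a number depending only on $\gamma$.

Let $\tau=1-4\gamma$, and choose $b$ with $f(b)\ge(1-\gamma)\ln2$. Set $u_t=\tau\min(u_t^*,b)$ for $t<T$, and $u_T=0$. Then $\|u\|_*\le\tau/\epsilon$. Define

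$$\nu=\mu P_\tau,\qquad k_t=f(\tau u_t),\qquad K=\sum_tk_t.$$

So in this proof $K$ is the relative entropy of $\nu$ from $\mu$. By Lemma 1,

$$K\ge\tau^4(1-\gamma)(\Psi-\ln2),\tag{4}$$

and we may assume that $K$ is large.

*Step 1: the target set.* Let

$$U=\{x:\ln(\nu(x)/\mu(x))\ge(1-\gamma)K\}.$$

Then $\mu(U)\le e^{-(1-\gamma)K}$. The log-likelihood ratio equals a constant minus

$$S(x)=\sum_t\lambda_t(1-x_t),\qquad \lambda_t=\lambda(\tau u_t)\in[\tau u_t,2\tau u_t].$$

Thus $U=\{S\le S_0\}$ for some $S_0$, and $U$ is increasing. Under $\nu$, the log-likelihood ratio has mean $K$ and variance at most $\sum_t(\tau u_t)^2\le Kb^2/f(b)$, by Lemma 1. For large $K$, Chebyshev's inequality gives $\nu(U)\ge3/4$. Since $(\mu P_s)(U)$ is nondecreasing in $s$,

$$F(\mu)\ge(1-\tau)\nu(U)\ge3\gamma.\tag{5}$$

*Step 2: a second rare set.* We also need to cover distributions that have almost no zeros left to overwrite. Choose $\rho>0$ with $\ln(1+2^{-\rho})\le\frac\gamma2\ln2$, put $\theta=\gamma/(2\rho)$, and let

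$$U'=\Big\{x:\sum_tk_t(1-x_t)\le\theta K\Big\}.$$

The function $k\mapsto-\ln\frac{1+e^{-\rho k}}2$ is concave and vanishes at 0. At $k=\ln2$ it is at least $(1-\gamma/2)\ln2$. It is therefore at least $(1-\gamma/2)k$ on $[0,\ln2]$. The exponential Markov inequality gives

$$\mu(U')\le e^{\rho\theta K}\prod_t\frac{1+e^{-\rho k_t}}2\le e^{-(1-\gamma)K}.$$

Let $V=U\cup U'$. This set is increasing and does not depend on $x_T$. Define

$$G_\sigma=(1-\gamma)F+\gamma\,1_V\,I(x_T=\sigma).$$

We apply Lemma 2 with $\zeta=\gamma\epsilon$. Let $\pi$ be acceptable for $G_\sigma$, including the safety condition. We claim that $\pi(V)\ge\gamma$. In Steps 3 and 4 we suppose that $\pi(V)<\gamma$ and reach a contradiction.

*Step 3: the process enters $U$ abruptly.* Let $q_t=\pi(x_t=0)$ and $Q=\sum_tu_t^2q_t$. Since $\pi(U')<1/2$, we have $\sum_tk_tq_t\ge\theta K/2$. Since $k_t\le u_t^2/2$, it follows that $Q\ge\theta K$.

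Let $a(s)=(\pi P_s)(U)$, a nondecreasing function of $s$. Under the product distribution $\pi P_s$, the variable $S$ has variance at most $4Q$ and mean

$$\bar S(s)=\sum_t\lambda_tq_te^{-su_t}.$$

For $s\in[0,1]$ we have $-\bar S'(s)\ge\tau e^{-b}Q$. Chebyshev's inequality gives

$$\min(a(s),1-a(s))\le\min\Big(1,\frac{4Q}{(\bar S(s)-S_0)^2}\Big).$$

Changing variables to $y=\bar S(s)-S_0$, we obtain

$$\int_0^1\min(a,1-a)\,ds\le\frac{e^b}{\tau Q}\int_{\mathbb R}\min\Big(1,\frac{4Q}{y^2}\Big)dy=\frac{8e^b}{\tau\sqrt Q}<\gamma^2\tag{6}$$

for large $K$.

*Step 4: a safe policy lies on the slope.* We have $G_\sigma(\pi)\le(1-\gamma)F(\pi)+\gamma^2$ and $G_\sigma(\mu)\ge(1-\gamma)F(\mu)$. Safety and (5) imply

$$\int_0^1a(s)\,ds=F(\pi)\ge3\gamma-\frac{\gamma^2+2\epsilon}{1-\gamma}\ge2\gamma.$$

The integral is at most $a(1-\gamma)+\gamma$, so $a(1-\gamma)\ge\gamma$. If $a(1)<1-\gamma$, then $\min(a,1-a)\ge\gamma$ throughout $[1-\gamma,1]$, which contradicts (6). Hence $a(1)\ge1-\gamma$. Also $a(0)=\pi(U)<\gamma$. By (3),

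$$E_\pi LG_\sigma\ge(1-\gamma)\big(a(1)-a(0)\big)>1-3\gamma.$$

But (2) bounds the same quantity by $\tau(1+\gamma)<1-3\gamma$. This proves the claim.

*Step 5: the secret bit.* Since $\pi(V)\ge\gamma$, replacing the last action by $\sigma$ gains at least $\gamma^2\pi(x_T\ne\sigma)$. Thus $\pi(x_T\ne\sigma)\le2\epsilon/\gamma^2<1/2$, and no $\pi$ is acceptable for both values of $\sigma$. Lemma 2 and (4) give

$$N^+\ge\tfrac16e^{(1-\gamma)K}\ge\tfrac16e^{(1-18\gamma)(\Psi-\ln2)}\ge\tfrac1{12}e^{(1-18\gamma)\Psi}.\qquad∎$$

### 4.4 Deterministic policies

The savings of RLLog require a randomized output.

**Theorem 4.** (Deterministic Lower Bound) *Let $T\ge256$ and $\epsilon<1/3$. For any of our norms, a learner that outputs a deterministic $\epsilon$-local optimum with probability at least $3/4$ on every MDP needs more than $2^{T(1-4/\log_2T)}$ traces. This holds when $H$ is the two constant classifiers.*

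*Proof.* Let the state be the string of previous actions. Mark each leaf $x\in\{0,1\}^T$ *high* independently with probability $T^{-1/2}$. The return is Bernoulli, with mean $2/3$ at high leaves and $1/3$ at the others.

Put $k=\lfloor\frac14\log_2T\rfloor\ge2$. Suppose the number of traces satisfies $m\le2^{T(1-4/\log_2T)}$, so that $m\le2^{Tk/(k+1)}$. The probability that some leaf is visited more than $k$ times is at most

$$\binom m{k+1}2^{-Tk}\le\frac16.$$

Condition on a log in which this does not happen, and on the learner's coins. The marks remain independent. Each visit changes the odds of a mark by a factor of $2$ or $1/2$. Every leaf is therefore high with conditional probability between $2^{-k}T^{-1/2}\ge T^{-3/4}$ and $2^kT^{-1/2}\le T^{-1/4}$.

The output policy reaches one leaf $x^0$. Replacing its $t$-th rule by the constant $1-x^0_t$ leads to a leaf $x^t$. These $T+1$ leaves are distinct, since $x^t$ first differs from $x^0$ at position $t$. If $x^0$ is not high and some $x^t$ is high, then $g_t\ge1/3$. The success probability, averaged over the marks, is thus at most

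$$\tfrac16+T^{-1/4}+(1-T^{-3/4})^T<\tfrac12.$$

Some choice of marks therefore defeats the learner. ∎

## 5 Discussion

### 5.1 Generalizations and Limitations

*Other logging policies.* Theorem 2 holds for every known logging policy that is fixed before any return is seen. Replace $G_\sigma(x)$ by $G_\sigma(x\oplus y)$, where $y$ is a uniformly random mask on the first $T-1$ bits. The logged strings are independent of $y$, so each falls in the shifted set $V$ with probability $\mu(V)$. The proof of Lemma 2 then applies, with the procedure generating its strings by simulating the logger.

*Averaged rewards.* Our examples pay the whole return at the end. To use the per-step rewards of [1], append $T$ steps in which actions have no effect, and pay the return at each of them. This doubles the horizon and halves the gains. For $\ell_p$ norms and sufficiently small $\epsilon$, the exponents change only by constant factors.

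*Limitations.* The lower bounds for randomized outputs concern policies that act on the current state and timestep, as in [1]. Lemma 2 does not cover policies with a separate memory of their own actions. Without the safety requirement, we determine the exponent only up to a constant factor.

### 5.2 Implications

**Corollary.** *In the setting of Section 2.1:*

1. *If $\epsilon\to0$ and $\ln(M/\epsilon)+\ln(d+\ln T)=o(\Psi)$, then $\ln N^+=(1+o(1))\Psi$ and $\ln N=\Theta(\Psi)$.*
2. *For the $\ell_\infty$ norm, if $\epsilon\to0$, $T\ge1/\epsilon$ and $\ln(d+\ln T)=o(1/\epsilon)$, then $N^+=\exp((\kappa+o(1))/\epsilon)$.*
3. *Fix $d$, $p$ and $\epsilon<1/32$. For the $\ell_p$ norm, $N$ and $N^+$ are at most polynomial in $T$ if $p\ge2$, and are $\exp(\Theta(T^{2/p-1}))$ if $p<2$.*

*Proof.* In Theorem 1, $\ln\Lambda\le(1+\gamma)(1-3\gamma)^{-2}\Psi+(1+1/\gamma)\ell$. Combine this with Theorems 2 and 3 for fixed $\gamma$, and then let $\gamma\to0$. This proves part 1. Part 2 is the case $M=1$, $\Psi=\kappa/\epsilon-O(1)$. Part 3 follows from Theorem 1 with $\gamma=1/6$, Theorem 2, and the values of $\Psi$ in Section 2.2. ∎

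These results separate the trace model of [1] from its offline simulation. With a trace model, RLLog can sample $\pi[t\leftarrow\mu]$ directly and use the weight $2Y$. It then needs a number of traces polynomial in $T$, $d$ and $1/\epsilon$, for every one of our norms. Offline, the cost is exponential in $1/\epsilon$ once $T\ge1/\epsilon$, even for $\ell_\infty$.

They also show which feature of RLTrace makes it expensive offline. At fixed $\epsilon<1/3$ and fixed VC dimension, its stopping condition can be met from $O(\log T)$ logged traces by mixing classifiers with the logging policy. Meeting the same condition with one deterministic classifier per timestep requires $2^{T-o(T)}$ traces.
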